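# Gradient steps alone can converge Q-superlinearly: a simple model trust region method of nearly optimal order for Hölder Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract:** A trust region method with a scalar model Hessian moves only along the negative gradient. We ask whether such a method can enforce the Dennis–Moré condition. Using a multi-step weak secant equation, we construct a monotone method that stores $O(n)$ numbers. Suppose that it converges to a minimizer at which the Hessian is positive definite and Hölder continuous, and that the exponent $\nu$ and an upper bound on the Hessian are supplied. In exact arithmetic the method then terminates or has Q-order at least $\varphi^{1/d}$, where $\varphi=(1+\sqrt{1+4\nu})/2$ and $d\le n$ is the number of distinct eigenvalues. All but finitely many iterations cost one evaluation of the function and gradient and $O(n)$ operations. Conversely, no deterministic stepsize rule with one evaluation per iteration can guarantee a Q-order above $\varphi^{1/n}$ when $\nu\le0.65$, or above $\varphi^{1.07/n}$ for any $\nu\le1$. For Lipschitz Hessians the optimal order lies between $1.618^{1/n}$ and $1.651^{1/n}$. For $n\ge2$, no such rule is Q-superlinear on all strongly convex $C^2$ functions.

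**Keywords:** trust region method; gradient method; weak secant equation; Dennis–Moré condition; optimal order

**Mathematics Subject Classification:** 65K05, 90C06, 90C30

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ is smooth and no $n\times n$ matrix is to be stored. Write $g_k=\nabla f(x_k)$. A simple model trust region method obtains its trial step $s_k$ from

$$\min\ T_k(s)=f(x_k)+g_k^Ts+\tfrac12\gamma_k\|s\|^2\quad\text{s.t. }\|s\|\le\Delta_k,\tag{1.2}$$

with a scalar $\gamma_k>0$, and judges it by the ratio

$$r_k=\frac{f(x_k)-f(x_k+s_k)}{T_k(0)-T_k(s_k)}.$$

Since $s_k=-g_k/\max\{\gamma_k,\|g_k\|/\Delta_k\}$, it is a gradient method.

The scalar usually comes from the weak secant equation of Dennis and Wolkowicz [1], which gives the Barzilai–Borwein (BB) value [2]

$$\gamma_{k+1}=s_k^T(g_{k+1}-g_k)/s_k^Ts_k.$$

Zhou et al. [3] used generalized equations of this kind, and Yang et al. [4] proposed equations involving three consecutive points. Theorem 2 of [4] asserts superlinear convergence provided that the Dennis–Moré condition [5]

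$$\lim_{k\to\infty}\frac{\|g_k+\nabla^2f(x^*)s_k\|}{\|s_k\|}=0\tag{1.3}$$

holds. For a gradient step, (1.3) requires every late gradient to be almost an eigenvector of the Hessian. The eigenvalue must also be known before the step is taken. It is therefore natural to ask whether any scalar model can guarantee (1.3), and how fast it can then converge.

The results known to us do not answer this. Friedlander et al. [6] and Birgin and Martínez [7] obtained Q-superlinear convergence by assuming that the normalized steps converge. On quadratics, the BB and alternate minimization methods are superlinear in two dimensions [2, 8], but Li et al. [9] showed that the BB method is only linear on an open set of problems for each $n\ge4$. Dai and Fletcher [10] predicted dimension thresholds from a simplified model for the logarithms of the eigencomponents. Gu and Du [11] extended that model to Fletcher's limited memory method [12]. Recently Gu [13, 14] proved doubly exponential convergence in any dimension for cyclic methods with sufficiently long cycles. His theorems give R-rates, for quadratics and almost every starting point.

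We measure speed by the Q-order

$$\liminf_{k\to\infty}\frac{\ln\|x_{k+1}-x^*\|}{\ln\|x_k-x^*\|}.$$

A Q-order above one implies Q-superlinear convergence. At a nondegenerate minimizer, the errors may be replaced by $\|g_k\|$. For a Hölder exponent $\nu\in(0,1]$, put

$$\varphi=\frac{1+\sqrt{1+4\nu}}2,\qquad\text{so that}\quad\varphi(\varphi-1)=\nu,\quad1<\varphi<1+\nu.$$

Our contributions are the following.

- We give a globally convergent simple model method with $O(n)$ storage. Suppose it converges to a nondegenerate minimizer with a $\nu$-Hölder Hessian, and $\nu$ and an upper spectral bound are supplied. Then it terminates or has Q-order at least $\varphi^{1/n}$ (Theorem 2). No genericity is assumed. For $\nu=1$ this exceeds the R-order $2^{1/(2n)}$ that Gay's theorem [15] guarantees for Broyden's full matrix method.
- We bound the order of every deterministic stepsize rule with one evaluation per iteration, even with unlimited memory (Theorem 3). Our order is exactly optimal for $\nu\le0.65$. For all $\nu\le1$, its logarithm cannot be improved by more than 7%.
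- We show that, for $n\ge2$, no such rule can guarantee Q-superlinear convergence if the Hessian is merely continuous (Theorem 4).

Section 2 presents the method, and Section 3 proves its convergence. Section 4 establishes the limits on all stepsize rules. Section 5 discusses what remains open.

## 2. The proposed method

A step whose scalar is close to an eigenvalue shrinks the corresponding component of the gradient. If that component is shrunk as far as possible, its new size is set by unknown errors. We therefore miss each eigenvalue by a prescribed small amount. The components then stay at known, widely separated sizes and become dominant in a known order.

The picture of separated components comes from [10]. Extracting eigenvalue estimates from past gradients and using them in decreasing order are ideas of [12]. Selecting one estimate per step by means of the oldest gradient appears in [11].

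Consider a *block* of consecutive gradients $G_0,\dots,G_m$, joined by the steps $-G_l/z_l$. Put $p_l(\lambda)=\prod_{i<l}(1-\lambda/z_i)$. Define a linear functional on polynomials of degree at most $2m-1$ by

$$\mathcal L(p_l^2)=M_{2l}:=G_l^TG_l,\qquad\mathcal L(p_lp_{l+1})=M_{2l+1}:=G_l^TG_{l+1},\qquad0\le l<m.\tag{2.1}$$

Our weak secant equation for a scalar $\hat\lambda$ is

$$\hat\lambda\,\mathcal L(\pi^2)=\mathcal L(\lambda\pi^2),\qquad\pi(\lambda)=\prod_{l=1}^{m-1}(1-\lambda/z_l).\tag{2.2}$$

For a quadratic with Hessian $H$, it reads $\hat\lambda\,\bar s^T\bar s=\bar s^TH\bar s$, where $\bar s=\pi(H)G_0$ is the gradient that would have resulted from omitting the oldest step. For $m=1$ it gives the BB value.

Equation (2.2) can be solved in $O(m)$ operations. Let $P_r$ be the polynomial of degree $r$ in (2.1), and let $F_r(z)=\mathcal L\big((P_r(\lambda)-P_r(z))/(z-\lambda)\big)$. Then

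$$F_0=0,\qquad F_{r+1}(z)=\Big(1-\frac z{z_{\lfloor r/2\rfloor}}\Big)F_r(z)+\frac{M_r}{z_{\lfloor r/2\rfloor}}.$$

Since $P_{2m}=(1-\lambda/z_0)^2\pi^2$, we have $\hat\lambda=z_0+F_{2m}(z_0)/F_{2m}'(z_0)$.

Initial estimates come from a *probe* with parameters $\kappa,\epsilon>0$. It takes a block of $n+1$ steps with all $z_l=\kappa$ and forms

$$\tilde{\mathcal L}(p)=\frac{\mathcal L(p)}{M_0}+\epsilon^{\nu/2}\int_0^\kappa p(\lambda)\,d\lambda,\qquad\tilde\rho=\frac{\tilde{\mathcal L}(\lambda)}{\tilde{\mathcal L}(1)}.\tag{2.3}$$

Suppose $\tilde{\mathcal L}(p^2)>0$ for all nonzero $p$ of degree at most $n$. Then there is a Gauss rule with $n+1$ real nodes $\xi_r$ and positive weights $\omega_r$ such that $\tilde{\mathcal L}(p)=\sum_r\omega_rp(\xi_r)$ for $\deg p\le2n+1$ [16]. The probe returns a node $\xi$ that maximizes $\omega_r(\xi_r-\frac34\tilde\rho)$. If positivity fails, $\xi$ is undefined.

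Below, $g$ is the current gradient, $k$ counts accepted steps, and the algorithm stops if $g=0$. To *try* $\gamma$ means to use (1.2) with $\gamma_k=\gamma$ and $\Delta_k=\|g\|/\gamma$, and to accept the step $-g/\gamma$ if $r_k\ge\tau$. If $\gamma$ is undefined, $\gamma\notin(0,\kappa]$, or $r_k<\tau$, the algorithm keeps its point and returns to Step 1. The steps of a probe are tried in this sense.

**Scheduled simple model trust region (SSMTR) algorithm**

**Step 0.** Choose $x_0$, $\kappa>0$, $\nu\in(0,1]$ and $\tau\in(0,\frac12]$. Set $R=(\varphi+1+\nu)/2$ and $\eta=\nu/30$.

**Step 1.** Solve (1.2) with $\gamma_k=\kappa$ and $\Delta_k=2^{-i}\|g\|/\kappa$ for $i=0,1,\dots$ until $r_k\ge\tau$, and accept that step. At the new point set $\epsilon=\|g\|$, $K=2+|\ln\epsilon|$ and $\sigma=\epsilon^R$, and start an empty table.

**Step 2.** While $\|g\|>K\sigma$, make the following *pass*. Set $N=\|g\|$, run a probe to obtain $\xi$, and try

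$$\gamma=\xi+\max\{\sigma/N,\ \epsilon^{\nu/5}\}.$$

Enter $\xi$ in the table unless it is within $1/K$ of an entry. If there are more than $n$ entries, go to Step 1.

**Step 3.** If the table is empty, go to Step 1. Otherwise call its entries $\hat\lambda_0>\dots>\hat\lambda_{m-1}$, and define

$$q=\varphi^{1/m},\qquad\theta_j=\sigma^{\eta(1+q^j)},\qquad t_0=\dots=t_{m-1}=\sigma,\qquad t_{j+m}=\theta_jt_j.$$

**Step 4.** For the *stages* $j=0,1,\dots$ do the following. If $j\ge m$, obtain $\hat\lambda_j$ from (2.2) applied to the last $m$ steps. Put $z_j=\hat\lambda_j+\theta_j$. If

$$K^{-j-2}t_j\le\|g\|\le K^{j+2}t_j\tag{2.4}$$

and $|z_j-z_l|\ge1/K$ for $\max\{0,j-m+1\}\le l<j$, try $z_j$. Otherwise go to Step 1.

**Remark 2.1.** Only the scalars $M_r$ and $z_l$ of a block are kept. The Gauss rule needs $O(n)$ storage when computed by the Chebyshev algorithm and a tridiagonal eigenvalue problem [16]. Hence the whole method stores $O(n)$ numbers. A stage of Step 4 costs one evaluation of $f$ and $\nabla f$ and $O(n)$ operations. We assume exact arithmetic throughout, including for the Gauss rule.

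## 3. Convergence analysis

We use the following assumptions.

**Assumption (i).** The function $f$ is bounded below, and $\nabla f$ is Lipschitz continuous on $\mathbb R^n$ with constant $L$.

**(ii).** The iterates form an infinite sequence converging to a stationary point $x^*$, near which $f$ is $C^2$. The eigenvalues of $H=\nabla^2f(x^*)$ lie in $(0,\kappa)$, and $\|\nabla^2f(x)-H\|=O(\|x-x^*\|^\nu)$.

Assumption (ii) is in force in Lemmas 1–6. Let $d$ be the number of distinct eigenvalues of $H$. For an eigenvalue $\mu$, let $A_\mu(g)$ be the norm of the projection of $g$ on its eigenspace. Put $\rho(g)=g^THg/g^Tg$, and let $|p|$ be the largest modulus of the coefficients of a polynomial $p$.

A *round* runs from one execution of Step 1 to the next. A round is *late* if it starts at a sufficiently large $k$, and $o(1)$ refers to the resulting limit $\epsilon\to0$. Constants, including those in $O(\cdot)$ and $\asymp$, are independent of the round and the stage. In a late round, $K$ exceeds any such constant.

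**Lemma 1.** *Near $x^*$, a step $-g/\gamma$ with $\lambda_{\min}(H)/2\le\gamma\le\kappa$ has new gradient and ratio*

$$g^+=(I-H/\gamma)g+O(\|g\|^{1+\nu}),\qquad r=2-\rho(g)/\gamma+O(\|g\|^\nu).\tag{3.1}$$

*For a block of at most $n+1$ such steps,*

$$G_l=p_l(H)G_0+O(\|G_0\|^{1+\nu}),\qquad\mathcal L(p)=\sum_\mu p(\mu)A_\mu(G_0)^2+O(|p|\,\|G_0\|^{2+\nu}).\tag{3.2}$$

*Proof.* Since $\|g\|\asymp\|x-x^*\|$, Taylor's formula gives (3.1). Iteration gives the first part of (3.2), and hence the second part for the polynomials in (2.1). These have bounded coefficients and leading coefficients bounded away from zero. So the coordinates of any $p$ in this basis are $O(|p|)$. □

**Lemma 2.** *Suppose that a probe in a late round starts at a gradient $G$ with $N=\|G\|=O(\epsilon)$. Then its steps are accepted and it returns a node $\xi$. If $G'$ is its last gradient, there is an eigenvalue $\mu$, said to be selected, such that*

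$$|\xi-\mu|=O(\epsilon^{\nu/4}),\qquad A_\mu(G')\asymp N,\qquad\xi\ge\tfrac34\rho(G')-o(1).$$

*Proof.* By (3.1), the ratios are at least $1-o(1)$. Put $w_\mu=A_\mu(G)^2/N^2$. From (2.3) and (3.2),

$$\tilde{\mathcal L}(p)=\sum_\mu w_\mu p(\mu)+O(|p|\epsilon^{\nu/2}),\qquad\tilde{\mathcal L}(p^2)\ge(c\epsilon^{\nu/2}-C\epsilon^\nu)|p|^2\quad(\deg p\le n).$$

Thus the Gauss rule exists and $\tilde\rho=\rho(G)+o(1)$.

The numbers $\omega_r(\xi_r-\frac34\tilde\rho)$ have sum $\frac14\tilde{\mathcal L}(\lambda)\ge c$. So the chosen node and its weight $\omega$ satisfy $\xi\ge\frac34\tilde\rho$ and $\omega\xi\ge c/(n+1)$. Since $\omega\xi^2\le\tilde{\mathcal L}(\lambda^2)=O(1)$, the weight $\omega$ is bounded away from zero.

For the minimal polynomial $\psi$ of $H$, we have $\omega\psi(\xi)^2\le\tilde{\mathcal L}(\psi^2)=O(\epsilon^{\nu/2})$. Its roots are simple, so $|\xi-\mu|=O(\epsilon^{\nu/4})$ for some eigenvalue $\mu$. Let $\ell$ be the Lagrange polynomial equal to $1$ at $\mu$ and $0$ at the other eigenvalues. Then

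$$w_\mu+o(1)=\tilde{\mathcal L}(\ell^2)\ge\omega\ell(\xi)^2,$$

so $w_\mu\asymp1$.

Up to $o(N)$, the probe multiplies the component at each eigenvalue $\lambda$ by $(1-\lambda/\kappa)^{n+1}$. This factor is positive and decreasing in $\lambda$. Hence $A_\mu(G')\asymp N$ and $\rho(G')\le\rho(G)+o(1)$. □

**Lemma 3.** *In a late round, Step 2 is completed in at most $5d$ passes. The set $S$ of selected eigenvalues is nonempty, and the following hold.*

*(a) The table consists of one entry within $O(\epsilon^{\nu/4})$ of each $\mu\in S$.*

*(b) At the end of Step 2, $\sigma/K\le A_\mu(g)\le K\sigma$ for all $\mu\in S$.*

*(c) $S$ contains every $\mu$ with $A_\mu(g)\ge\epsilon^{(\varphi+R)/2}$ at the start of Step 2.*

*Proof.* We argue inductively over the first $5d+1$ passes, during which $\|g\|=O(\epsilon)$. The remainders in (3.1) then accumulate to $O(\epsilon^{1+\nu})=o(\sigma)$.

Suppose a pass selects $\mu$, and put $\theta=\max\{\sigma/N,\epsilon^{\nu/5}\}=o(1)$. By Lemma 2, $\gamma-\mu=(1+o(1))\theta$ and the ratio is at least $\frac23-o(1)$. So the step is accepted, and afterwards

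$$A_\mu(g)\asymp\theta N=\max\{\sigma,\epsilon^{\nu/5}N\}.$$

The pass multiplies the size of every other component by a factor $\asymp1$, up to an error $o(\sigma)$.

If $\mu$ is next selected in a pass with norm $N'$, then $K\sigma<N'=O(\max\{\sigma,\epsilon^{\nu/5}N\})$. This forces $N'=O(\epsilon^{\nu/5}N)$. A sixth selection would have $N'=O(\epsilon^{1+\nu})<\sigma$, which is impossible. So there are at most $5d$ passes, and (b) follows. There is at least one pass because $\epsilon>K\sigma$.

Part (a) holds because $\epsilon^{\nu/4}=o(1/K)$ and $1/K=o(1)$. A component as in (c) that was never selected would remain larger than $K\sigma$, and Step 2 would not have ended. □

**Lemma 4.** *Let $\sigma<1$. The sequence $t_j$ is nonincreasing, and $t_{j+m}\ge t_j^\varphi$. There is $c>0$, depending only on $n$ and $\nu$, such that each of*

$$t_j,\qquad\theta_j,\qquad t_j^\nu/\theta_{j+m},\qquad\theta_j^2/\theta_{j+m},\qquad t_{j+1}/t_j\ \ (\text{for }j\ge m-1)$$

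*is at most $\sigma^{c(j+1)}$.*

*Proof.* We have $t_j=\sigma^{a_j}$, where

$$a_j=1+\eta\lfloor j/m\rfloor+\eta\,\frac{q^j-q^{\,j\bmod m}}{\varphi-1}.$$

The bounds on $t_j$ and $\theta_j$ follow. Since $\nu=\varphi(\varphi-1)$ and $\varphi+\varphi^2<5$,

$$\nu a_j-\eta\varphi(1+q^j)\ge\nu-5\eta+\nu\eta\lfloor j/m\rfloor.$$

This bounds $t_j^\nu/\theta_{j+m}$. It also gives $\theta_j^\varphi\ge t_j^\nu$, that is, $t_{j+m}\ge t_j^\varphi$. The exponent of $\theta_j^2/\theta_{j+m}$ is $\eta(1+(2-\varphi)q^j)$, and $\varphi<2$. Finally, $a_m-a_{m-1}=2\eta$, and

$$a_{j+m+1}-a_{j+m}=a_{j+1}-a_j+\eta(q-1)q^j.$$

This gives monotonicity and the last bound. □

For fixed $c,C>0$, we have $K^{C(j+1)}\sigma^{c(j+1)}=o(1)$ uniformly in $j$. From now on, $G_j$ is the gradient at stage $j$, and $\lambda_j\in S$ is the eigenvalue approximated by the table entry $\hat\lambda_{j\bmod m}$.

**Lemma 5.** *At every stage $j$ reached in a late round,*

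$$K^{-j-1}t_l\le A_{\lambda_l}(G_j)\le K^{j+1}t_l\qquad(j\le l<j+m).\tag{3.3}$$

*If the upper bound in (2.4) holds at that stage, then $\hat\lambda_j$ is defined and*

$$|\hat\lambda_j-\lambda_j|\le\theta_j/2.\tag{3.4}$$

*Proof.* Lemma 3 gives (3.3) for $j=0$. It also gives (3.4) for $j<m$, since then $\theta_j\ge\sigma^{3\eta}\ge\epsilon^{\nu/5}$. We continue by induction. All stages before the current one have passed (2.4).

Suppose the step of stage $j$ is taken. By (3.4), $z_j-\lambda_j\asymp\theta_j$. So the step multiplies $A_{\lambda_j}$ by a factor $\asymp\theta_j$ and the other $A_\mu$ by factors $\asymp1$. The additive error is

$$O(K^{2j+4}t_j^{1+\nu})=o(K^{-j-1}t_{j+m}),$$

by Lemma 4 and $\theta_{j+m}\le\theta_j$. This proves (3.3) at stage $j+1$.

Now consider (3.4) at stage $i+m$, which uses the block $G_i,\dots,G_{i+m}$. The roots of $\pi$ are within $o(1)$ of eigenvalues other than $\lambda_i$, so $|\pi(\lambda_i)|\asymp1$. For every eigenvalue $\mu\ne\lambda_i$, whether in $S$ or not, $|1-\mu/z_i|\asymp1$. The first part of (3.2) therefore gives

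$$|\pi(\mu)|A_\mu(G_i)=O(\|G_{i+m}\|+\|G_i\|^{1+\nu}).$$

The second part, with (2.4) and (3.3), yields

$$|\mathcal L((\lambda-\lambda_i)\pi^2)|=O(\|G_{i+m}\|^2+\|G_i\|^{2+\nu})\le K^{C(i+1)}t_i^2(\theta_i^2+t_i^\nu),$$

$$\mathcal L(\pi^2)\ge cK^{-2i-2}t_i^2-K^{C(i+1)}t_i^{2+\nu}\ge K^{-2i-3}t_i^2.$$

Dividing and using Lemma 4, we obtain $|\hat\lambda_{i+m}-\lambda_i|=o(\theta_{i+m})$. □

**Lemma 6.** *If a late round ends, the set $S$ of the next round is strictly larger.*

*Proof.* By Lemma 3, the round ends at some stage $j$ of Step 4. We first find an eigenvalue $\mu\notin S$ with $A_\mu(G_j)\asymp\|G_j\|$.

If the upper bound in (2.4) fails, then (3.3) shows that all components in $S$ are $o(\|G_j\|)$, and such a $\mu$ exists.

Otherwise Lemma 5 shows that all tests of Step 4 are passed and that $z_j\in(0,\kappa)$. So the step was rejected, and (3.1) gives $\rho(G_j)\ge(\frac32-o(1))\lambda_j$. Hence $A_\mu(G_j)\asymp\|G_j\|$ for some $\mu>\lambda_j$. Suppose $\mu=\lambda_l$ with $j<l<j+m$. The table is decreasing, so $(j,l]$ contains a multiple of $m$. By Lemma 4, $t_l\le\sigma^{c(j+1)}t_j$. Then (3.3) gives $A_\mu(G_j)=o(\|G_j\|)$, a contradiction. Thus $\mu\notin S$.

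Next we check that no member of $S$ is lost. Put $t_{-1}=\sigma$. The test at the preceding stage, or Step 2 if $j=0$, gives $\|G_j\|\le K^{j+2}t_{j-1}$. For $\lambda\in S$,

$$A_\lambda(G_j)\ge K^{-j-1}t_{j+m-1}\ge K^{-j-1}t_{j-1}^\varphi.$$

Since $K^{j+2}=t_{j-1}^{-o(1)}$, every component in $S\cup\{\mu\}$ is at least $\|G_j\|^{\varphi+o(1)}$.

By (3.1), Step 1 now accepts its first trial. Because $\varphi<1+\nu$, this changes the norm and each of these components by factors $\asymp1$. Lemma 3(c) applies to all of them in the next round. □

**Theorem 1.** *Under Assumption (i), the SSMTR algorithm either stops at a stationary point or satisfies $\|g_k\|\to0$. It reaches $\|g_k\|\le\delta$ within $O(\delta^{-2})$ evaluations.*

*Proof.* Every trial step is $-\alpha g$ with $\alpha\gamma_k\le1$. Its predicted reduction lies between $\frac12\alpha\|g\|^2$ and $\alpha\|g\|^2$. Its actual reduction is at least $\alpha(1-L\alpha/2)\|g\|^2$, so it is accepted if $\alpha\le1/L$.

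Hence the number of consecutive rejections is bounded, and accepted steps have $\alpha\ge\min\{1/\kappa,1/(2L)\}$. Each accepted step reduces $f$ by at least a fixed multiple of $\|g_k\|^2$. Summation proves both claims. □

**Theorem 2.** *Under Assumption (ii), the SSMTR algorithm eventually stays in Step 4 and accepts every step. Condition (1.3) holds, and there is an integer $m\le d$ such that*

$$\lim_{k\to\infty}\frac{\ln\|x_{k+1}-x^*\|}{\ln\|x_k-x^*\|}=\varphi^{1/m}\ge\varphi^{1/d}.$$

*Proof.* Since $|S|\le d$, Lemma 6 shows that there are finitely many rounds. The last one cannot stay in Step 2, because $g_k\to0$. So it stays in Step 4. Its table is nonempty, which implies $\epsilon>K\epsilon^R$ and hence $\sigma<1$.

In this round $K$ and $\sigma$ are fixed, and (2.4) holds at every stage. Therefore

$$\ln\|G_j\|=a_j\ln\sigma+O(j)=\frac{\eta\ln\sigma}{\varphi-1}\,q^j+O(j),$$

and the limit equals $q=\varphi^{1/m}$.

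Let $\bar H_j$ be the mean Hessian along the step. Then $\bar H_j\to H$, and

$$\|(z_jI-\bar H_j)G_j\|=z_j\|G_{j+1}\|=o(\|G_j\|)\qquad(j\to\infty).$$

This gives (1.3) and shows that $z_j$ approaches the spectrum of $H$. Any $m$ consecutive values $z_j$ are at least $1/K$ apart, so $m\le d$. □

In particular, let $f$ be strongly convex with $L<\kappa$ and a $\nu$-Hölder Hessian. Then, from every starting point, the algorithm terminates or converges with Q-order at least $\varphi^{1/d}$.

## 4. Optimality of the order

In this section a *method* starts at a given $x_0$ and chooses each evaluation point $x_{k+1}$ as an arbitrary deterministic function of $(x_j,f(x_j),g_j)_{j\le k}$. A method that stops is regarded as repeating its last point. A run is of *gradient type* if $x_{k+1}=x_k-\alpha_kg_k$, with $\alpha_k\in\mathbb R$, for all large $k$. The runs in Theorem 2 are of this type. As in classical complexity arguments [17, 18], we build a hard function from perturbations that the method has not yet been able to observe.

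Let $\mathcal B$ be the Banach space of bounded functions on $\mathbb R^n$ with bounded first and second derivatives and a $\nu$-Hölder Hessian. Its norm is the sum of the three supremum norms and the Hölder constant. Put

$$f_0(x)=\tfrac12x^T\operatorname{diag}(1,\dots,n)x,\qquad\mathcal F=\{f_0+h:\|h\|_{\mathcal B}\le1/10\}.$$

Members of $\mathcal F$ are strongly convex, and their Hessians have uniformly separated eigenvalues.

Fix a smooth function $\chi$ that equals $1$ near $0$ and is supported in the open unit ball. For bounded $r$,

$$\big\|\big(a+w^T(x-\bar x)\big)\chi\big((x-\bar x)/r\big)\big\|_{\mathcal B}=O(|a|r^{-2-\nu}+\|w\|r^{-1-\nu}).\tag{4.1}$$

For a run with nonzero gradients, define $\alpha_k=g_k^T(x_k-x_{k+1})/\|g_k\|^2$. Let $U_k$ consist of the $h\in\mathcal B$ that vanish, together with their gradients, at $x_0,\dots,x_k$. Put

$$\Psi_k(F)=\det(I-\alpha_kB)\det[g,Bg,\dots,B^{n-1}g],\qquad g=\nabla F(x_{k+1}),\quad B=\nabla^2F(x_{k+1}).$$

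**Lemma 7.** *For every method there are $f\in\mathcal F$ and $c\in(0,1)$ such that the run on $f$ has $g_k\ne0$ for all $k$ and, whenever $x_{k+1}\notin\{x_0,\dots,x_k\}$,*

$$\Psi_k(f+h)\ne0\quad\text{for all }h\in U_k\text{ with }\|h\|_{\mathcal B}\le c^{k+1}/20.$$

*Proof.* Put $\delta_k=c^k/20$, with $c\le1/4$ to be chosen. Take $f^{(0)}$ within $1/20$ of $f_0$ with $\nabla f^{(0)}(x_0)\ne0$. Suppose $f^{(k)}$ has been constructed. All functions in $f^{(k)}+U_k$ produce the same $x_0,\dots,x_{k+1}$ and $\alpha_k$. If $x_{k+1}$ is an old point, put $f^{(k+1)}=f^{(k)}$.

Otherwise the gradient and Hessian at $x_{k+1}$ can be prescribed freely in $f^{(k)}+U_k$. So $\Psi_k$ is a nonzero polynomial on this affine space, of degree bounded in terms of $n$. Let $M\in(0,\infty)$ be the supremum of $|\Psi_k|$ on the ball of radius $\delta_k/2$ about $f^{(k)}$ in that space. Choose $f^{(k+1)}$ in this ball with $|\Psi_k(f^{(k+1)})|\ge M/2$.

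Norms on univariate polynomials of bounded degree are equivalent. Restriction to lines through $f^{(k)}$ therefore gives $|\Psi_k|\le C_nM$ on the ball of radius $\delta_k$. Restriction to lines through $f^{(k+1)}$ then gives

$$|\Psi_k(f^{(k+1)}+h)-\Psi_k(f^{(k+1)})|\le C_n'M\|h\|_{\mathcal B}/\delta_k\qquad(h\in U_k,\ \|h\|_{\mathcal B}\le\delta_k/2).$$

For small $c$, depending only on $n$, it follows that $\Psi_k(f^{(k+1)}+h)\ne0$ when $h\in U_k$ and $\|h\|_{\mathcal B}\le2\delta_{k+1}$. In particular, $g_{k+1}\ne0$.

The limit $f=\lim f^{(k)}$ satisfies $f-f^{(k)}\in U_k$ and $\|f-f^{(k)}\|_{\mathcal B}\le\delta_k$ for all $k$. It therefore has the stated properties. □

In Lemmas 8 and 9, we suppose that the run on this $f$ is of gradient type and converges to the minimizer $x^*$ with Q-order greater than some $q>1$. Put $u_k=-\ln\|g_k\|$, so that $u_{k+1}\ge qu_k>0$ for large $k$. Constants may now depend on the run, and $o(1)$ refers to $k\to\infty$. Superscripts denote coordinates in an orthonormal eigenbasis of $H=\nabla^2f(x^*)$, with eigenvalues $\lambda_1,\dots,\lambda_n$.

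Superlinear convergence provides $c_0>0$ with two properties. The ball of radius $c_0\|g_j\|$ about any $x_j$ contains no other point of the run. For large $k$, the ball of radius $c_0\|g_k\|$ about $x_{k+1}$ contains none of $x_0,\dots,x_k$.

**Lemma 8.** *Let $i_k$ maximize $|g_k^i|$. Then $\alpha_k\lambda_{i_k}\to1$, and for every $i$ and large $k$,*

$$|g_{k+1}^i|\ge e^{-O(k)}\|g_k\|^{1+\nu},\tag{4.2}$$

$$g_{k+1}^i=\big(1-\lambda_i/\lambda_{i_k}+o(1)\big)g_k^i.\tag{4.3}$$

*Every index occurs in the sequence $(i_k)$ infinitely often, with bounded gaps.*

*Proof.* We have $\|x_{k+1}-x_k\|\asymp\|g_k\|$. Hence $\alpha_k$ is bounded, and

$$g_{k+1}=(I-\alpha_kH)g_k+O(\|g_k\|^{1+\nu}).\tag{4.4}$$

The left side is $o(\|g_k\|)$, so $\alpha_k\lambda_{i_k}\to1$.

Let $v$ be the $i$th unit eigenvector of $\nabla^2f(x_{k+1})$. With a suitable sign, it is within $O(\|g_{k+1}\|^\nu)$ of the $i$th basis vector. The function

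$$h(x)=-(v^Tg_{k+1})\,v^T(x-x_{k+1})\,\chi\Big(\frac{x-x_{k+1}}{c_0\|g_k\|}\Big)$$

lies in $U_k$. Adding it preserves the Hessian at $x_{k+1}$ and makes the gradient there orthogonal to $v$. Thus $\Psi_k(f+h)=0$. By Lemma 7 and (4.1), $|v^Tg_{k+1}|\ge e^{-O(k)}\|g_k\|^{1+\nu}$. The difference $v^Tg_{k+1}-g_{k+1}^i=O(\|g_{k+1}\|^{1+\nu})$ is negligible, because $u_{k+1}-u_k$ grows at least exponentially. This proves (4.2).

Applied at $k-1$, (4.2) shows that the remainder in (4.4) is $o(|g_k^i|)$. This proves (4.3).

Fix $W$ with $q^W>1+\nu$. If $i$ is absent from $i_{k+1},\dots,i_{k+W-1}$, then $|g^i_{k+W}|\asymp|g^i_{k+1}|$. By (4.2), $u_{k+W}\le(1+\nu)u_k+O(k)$, which is impossible for large $k$. □

Let $l^-$ and $l^+$ be the previous and next times at which the index $i_l$ occurs. By (4.3),

$$|g_j^{i_l}|\asymp e^{-u_l}\qquad(l^-<j\le l).\tag{4.5}$$

Fix a large $k_0$, and put $Y_l=u_l+\nu u_{l^-}$ for $l\ge k_0$. The next lemma limits how far one step can reduce a component.

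**Lemma 9.** *Let $k$ be large, $X\ge u_k$ and $Y\ge Y_k$. Suppose that at least $k-k_0+1$ integers $l\ge k_0$ satisfy $u_l\le X$ and $Y_l\le Y$. Then*

$$u_{k^+}\le X+Y-u_k+O(k).$$

*Proof.* Let $t$ be the largest integer not exceeding $k$ with $(1+\nu)u_{t-1}\le Y$. It tends to infinity with $k$. We choose a set $\mathcal M$ of $k-t+1$ integers, including $k$, such that

$$l^-<t\le l,\qquad u_l\le X,\qquad Y_l\le Y\qquad(l\in\mathcal M).$$

If $t=k$, take $\mathcal M=\{k\}$. If $t<k$, then $(1+\nu)u_t>Y$, so $Y_l\le Y$ implies $l^-<t$. The counting hypothesis then supplies $\mathcal M$. The indices $i_l$, $l\in\mathcal M$, are distinct.

We first find a direction that the past steps have hardly explored. Consider the matrix $(g_j^{i_l}/g_t^{i_l})$ with rows $t\le j<k$ and columns $l\in\mathcal M$. By (4.3), it equals $(p_{j-t}(\lambda_{i_l}))+o(1)$, where $p_r$ is a polynomial of exact degree $r$. Only finitely many such limiting matrices occur. All their maximal minors are nonzero multiples of Vandermonde determinants. By Cramer's rule, our matrix has a null vector $(\omega_l)$ with all $|\omega_l|\asymp1$. If $t=k$, take $\omega_k=1$.

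Define $w^{i_l}=\omega_l/g_t^{i_l}$ for $l\in\mathcal M$, and let the other coordinates of $w$ be zero. By (4.5),

$$w^Tg_j=0\quad(t\le j<k),\qquad|w^{i_l}|\asymp e^{u_l},\qquad\|w\|=O(e^{\min\{X,Y\}}).$$

For $j<t$, each term $w^{i_l}g_j^{i_l}$ is $O(e^Y\|g_j\|^{1+\nu})$. Indeed, if $j>l^-$, it is $O(1)$, and we use $(1+\nu)u_{t-1}\le Y$. If $j\le l^-$, it is

$$O(e^{u_l}\|g_j\|)=O(e^{Y_l}\|g_{l^-}\|^\nu\|g_j\|)=O(e^Y\|g_j\|^{1+\nu}).$$

Put $\ell(x)=w^T(x-x_k)$. Summing over the steps from $x_j$ to $x_k$ gives

$$|\ell(x_j)|=O(e^Y\|g_j\|^{1+\nu})\qquad(j\le k).\tag{4.6}$$

For the finitely many $j$ preceding the gradient steps, (4.6) follows instead from $\|w\|=O(e^Y)$. We also have $|\ell(x_j)|=O(\|w\|\|g_j\|)$.

Next we turn $w$ into a perturbation. Multiply $\frac12\ell^2$ by a fixed cutoff that equals $1$ near all points of the run. For each distinct point $x_j$ with $j<k$, subtract

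$$\big(\tfrac12\ell(x_j)^2+\ell(x_j)w^T(x-x_j)\big)\,\chi\Big(\frac{x-x_j}{c_0\|g_j\|}\Big).$$

The result $h$ lies in $U_k$ and has $\nabla^2h(x_{k+1})=ww^T$. By (4.1) and (4.6), $\|h\|_{\mathcal B}=O(ke^{X+Y})$.

Let $B=\nabla^2f(x_{k+1})$. By Lemma 7,

$$\det\big(I-\alpha_k(B+aww^T)\big)=\det(I-\alpha_kB)\big(1-a\alpha_kw^T(I-\alpha_kB)^{-1}w\big)$$

is nonzero whenever $|a|\,\|h\|_{\mathcal B}\le c^{k+1}/20$. Hence

$$|w^T(I-\alpha_kB)^{-1}w|\le e^{X+Y+O(k)}.$$

Expand this quadratic form in eigenvectors of $B$, and let $(\mu,v)$ be the $i_k$th eigenpair. The other terms contribute $O(\|w\|^2)=O(e^{X+Y})$. By (4.2), $\|w\|\le e^{(1+\nu)u_k+O(k)}$, so

$$|v^Tw|=|w^{i_k}|+O(\|g_{k+1}\|^\nu\|w\|)\asymp e^{u_k}.$$

It follows that $|1-\alpha_k\mu|\ge e^{2u_k-X-Y-O(k)}$.

On the other hand, $\mu=\lambda_{i_k}+O(\|g_{k+1}\|^\nu)$. So (4.4), (4.2) and (4.5) give

$$|1-\alpha_k\mu|\,e^{-u_k}=O(|g_{k+1}^{i_k}|+\|g_k\|^{1+\nu})\le e^{-u_{k^+}+O(k)}.$$

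Comparing the two estimates proves the lemma. □

**Theorem 3.** *Let $b\ge\varphi$ satisfy*

$$\Big(2+\frac1b\Big)\ln\frac{1+\nu}b\le\ln b.\tag{4.7}$$

*For every method there is $f\in\mathcal F$ whose minimizer it never reaches. Moreover, if the run on $f$ is of gradient type and converges to the minimizer, its Q-order is at most $b^{1/n}$.*

*Proof.* Take $f$ from Lemma 7, and suppose that the Q-order exceeds $q>1$. We show that $q^n\le b$.

Put $Z_k=\max\{u_k,Y_k/b\}$. Let $Z^*_{k_0}\le Z^*_{k_0+1}\le\cdots$ be the increasing rearrangement of $(Z_k)_{k\ge k_0}$. Define

$$\zeta_k=\ln\frac{Z_k}{u_k},\qquad\zeta_k^*=\ln\frac{Z_k^*}{u_k},\qquad\beta_k=\ln\frac{u_{k^+}}{bu_k}.$$

Since $u_k$ is increasing, $\zeta_k,\zeta_k^*\ge0$ and $\beta_k\ge-\ln b$. All sums below run over $k_0\le k\le J$. By rearrangement, $\sum\zeta_k^*\le\sum\zeta_k$.

Lemma 9 applies with $X=Z_k^*$ and $Y=b\max\{Z_k,Z_k^*\}$. It gives

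$$be^{\beta_k}\le be^{\zeta_k+\zeta_k^*}+e^{\zeta_k^*}-1+o(1)\le be^{\zeta_k+(1+1/b)\zeta_k^*}+o(1),$$

where we used $e^x-1\le xe^x$ and $1+x/b\le e^{x/b}$. Consequently,

$$\sum\max\{\beta_k,0\}\le(2+1/b)\sum\zeta_k+o(J).\tag{4.8}$$

By definition,

$$\zeta_{k^+}=\max\Big\{0,\ \ln\frac{1+\nu e^{-\beta_k}/b}b\Big\}.$$

The right side is convex in $\beta_k$. It vanishes for $\beta_k\ge0$, because $b\ge\varphi$. At $\beta_k=-\ln b$, it is at most $(\ln b)/(2+1/b)$ by (4.7). Hence

$$(2+1/b)\zeta_{k^+}\le\max\{-\beta_k,0\}.$$

All but at most $n$ integers in $[k_0,J]$ have the form $k^+$ with $k\in[k_0,J]$. So (4.8) yields $\sum\beta_k\le o(J)$.

Finally, $\sum\ln(u_{k^+}/u_k)$ telescopes along each of the $n$ indices. Therefore

$$J\ln b+o(J)\ge\sum\ln\frac{u_{k^+}}{u_k}\ge n\ln u_J-O(1)\ge nJ\ln q-O(1).$$

Letting $J\to\infty$ gives $q^n\le b$. □

Let $q^*(n,\nu)$ be the supremum of the Q-orders that a method can guarantee on $\mathcal F$ by runs of gradient type. Reaching the minimizer counts as infinite order.

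**Corollary 1.** *For every $n\ge1$,*

$$q^*(n,\nu)=\varphi^{1/n}\quad(0<\nu\le0.65),\qquad\varphi^{1/n}\le q^*(n,\nu)\le\varphi^{1.07/n}\quad(0<\nu\le1).$$

*For Lipschitz Hessians, $1.618^{1/n}\le q^*(n,1)\le1.651^{1/n}$.*

*Proof.* Theorems 1 and 2, with $\kappa=n+1$, give the lower bounds. Put $a=\ln\varphi$. Then $(1+\nu)/\varphi=2\cosh a-1\le e^{a^2}$. So $b=\varphi^{1+s}$ satisfies (4.7) if

$$(2+e^{-(1+s)a})(a-s)\le1+s.$$

For $s\in\{0,0.07\}$, the left side increases with $a\in[0,1/2]$. The inequality holds at $(s,a)=(0,0.371)$, which covers $\nu\le0.65$. It also holds at $(0.07,0.4813)$, which covers $\nu\le1$. For $\nu=1$ and $b=1.651$, the left side of (4.7) is below $0.500$ and the right side is above $0.501$. □

**Theorem 4.** *Let $n\ge2$. For every method there is a strongly convex $C^2$ function with bounded Hessian whose minimizer it never reaches, and on which its run is not both of gradient type and Q-superlinearly convergent to the minimizer.*

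*Proof.* Start near $f_0$ with $g_0\ne0$, and modify the function as the run proceeds. When $x_{k+1}$ is chosen, let $p$ be the number of earlier modifications, and put

$$r=\min\{1,\operatorname{dist}(x_{k+1},\{x_0,\dots,x_k\})\}.$$

Suppose $r>0$ and the current gradient at $x_{k+1}$ has norm at most $c2^{-p}r$. Then add a term $w^T(x-x_{k+1})\chi((x-x_{k+1})/r)$ that makes this gradient equal to $c2^{-p}r(1,1,0,\dots,0)^T$. The term preserves all earlier data and has $C^2$ norm $O(c2^{-p})$. Otherwise make no change.

For small $c$, the limit $f$ is $C^2$, its Hessian is everywhere within $1/10$ of $\operatorname{diag}(1,\dots,n)$, and all $g_k\ne0$.

If the run is Q-superlinear, then $\|g_{k+1}\|/r\to0$, so infinitely many modifications occur. If it is also of gradient type, then $\|(H-\alpha_k^{-1}I)g_k\|=o(\|g_k\|)$. But every multiple $g$ of $(1,1,0,\dots,0)^T$ satisfies $\|(H-\lambda I)g\|\ge(\frac12-\frac1{10})\|g\|$ for all real $\lambda$. This is a contradiction. □

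**Remark 4.1.** The algorithm of [4] satisfies (1.3) only in an exceptional case. We use the notation of that paper and assume $u<1/2$, as in its experiments. Suppose that it generates an infinite sequence converging Q-superlinearly to a minimizer of a $C^2$ function with $H\succ0$.

Put $E=(x_{k-1}-x^*)^TH(x_{k-1}-x^*)$. Formulas (1.4) and (1.5) of [4] give $\bar s_k^T\bar y_k=o(E)$ and $\bar s_k^Tz_k=-E/4+o(E)$. So $\gamma_k$ eventually equals its lower safeguard $\kappa_1$. Also $r_k\ge\frac12-o(1)>u$. By the radius rule, the reciprocal stepsizes then satisfy $\mu_{k+1}=\max\{\kappa_1,\mu_k/2\}+o(1)$, and so tend to $\kappa_1$. They must also approach the spectrum of $H$. Hence $\kappa_1$ must be an eigenvalue of $H$.

## 5. Conclusions

At a nondegenerate minimizer with a Hölder continuous Hessian, a scalar trust region model can enforce the Dennis–Moré condition in every dimension, given the exponent and an upper spectral bound. It needs only $O(n)$ storage and, eventually, one evaluation per iteration. Among deterministic stepsize rules with one evaluation per iteration, its guaranteed Q-order $\varphi^{1/n}$ is optimal for $\nu\le0.65$ and nearly optimal for larger $\nu$.

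Two limitations remain. We have not closed the gap between $1.618^{1/n}$ and $1.651^{1/n}$ for Lipschitz Hessians. The results are also asymptotic and assume exact arithmetic. Their constants depend on the dimension and the eigenvalue gaps, so the final regime may lie beyond double precision, and we make no claim about practical efficiency.

## References

1. J. E. Dennis, H. Wolkowicz, Sizing and least-change secant methods, *SIAM J. Numer. Anal.*, **30** (1993), 1291–1314.
2. J. Barzilai, J. M. Borwein, Two-point step size gradient methods, *IMA J. Numer. Anal.*, **8** (1988), 141–148.
3. Q. Zhou, W. Sun, H. Zhang, A new simple model trust-region method with generalized Barzilai-Borwein parameter for large-scale optimization, *Sci. China Math.*, **59** (2016), 2265–2280.
4. Y. Yang, H. Wang, H. Wei, Z. Gao, M. Cao, An adaptive simple model trust region algorithm based on new weak secant equations, *AIMS Math.*, **9** (2024), 8497–8515.
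5. J. E. Dennis, J. J. Moré, A characterization of superlinear convergence and its application to quasi-Newton methods, *Math. Comp.*, **28** (1974), 549–560.
6. A. Friedlander, J. M. Martínez, B. Molina, M. Raydan, Gradient method with retards and generalizations, *SIAM J. Numer. Anal.*, **36** (1999), 275–289.
7. E. G. Birgin, J. M. Martínez, Secant acceleration of sequential residual methods for solving large-scale nonlinear systems of equations, arXiv:2012.13251.
8. Y. H. Dai, Y. X. Yuan, Alternate minimization gradient method, *IMA J. Numer. Anal.*, **23** (2003), 377–393.
9. D. Li, X. Jiang, M. Hong, Barzilai-Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$, arXiv:2607.21579.
10. Y. H. Dai, R. Fletcher, On the asymptotic behaviour of some new gradient methods, *Math. Program.*, **103** (2005), 541–559.
11. R. Gu, Q. Du, A modified limited memory steepest descent method motivated by an inexact super-linear convergence rate analysis, *IMA J. Numer. Anal.*, **41** (2021), 247–270.
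12. R. Fletcher, A limited memory steepest descent method, *Math. Program.*, **135** (2012), 413–436.
13. R. Gu, Doubly exponential convergence of the cyclic steepest descent method for strictly convex quadratics in arbitrary dimensions, arXiv:2609.25800.
14. R. Gu, Superlinear convergence of cyclic gradient methods with historical Ritz step sizes, arXiv:2610.32705.
15. D. M. Gay, Some convergence properties of Broyden's method, *SIAM J. Numer. Anal.*, **16** (1979), 623–630.
16. W. Gautschi, *Orthogonal polynomials: computation and approximation*, Oxford University Press, 2004.
17. R. Brent, S. Winograd, P. Wolfe, Optimal iterative processes for root-finding, *Numer. Math.*, **20** (1973), 327–341.
18. A. S. Nemirovsky, D. B. Yudin, *Problem complexity and method efficiency in optimization*, Wiley, 1983.
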